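# Sharp Generalization Analysis of Vector-valued Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-class and multi-label predictors are commonly trained with a strongly convex regularizer and a convex loss that is Lipschitz in the maximum norm of the $c$ outputs. For $n$ examples, Wu, Ledent, Lei and Kloft (2021) bounded the excess risk of every predictor by its empirical excess risk, up to a remainder of order $\log^3(nc)/n$. We reduce the remainder to $\log(c)/n$ under the same assumptions and show that this order is optimal. For Frobenius, block-norm and Schatten-norm regularizers, we also prove that the Rademacher complexity of the loss class is $O(\sqrt{\log(c)/n})$, which is again optimal. This estimate fails for non-convex losses, so it is beyond the reach of arguments that use Lipschitz continuity alone.

## 1 Introduction

A multi-class or multi-label classifier computes one score for each of its $c$ labels. In extreme classification, $c$ can be comparable to the sample size $n$, so a generalization bound has to track both quantities.

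Wu et al. (2021) gave a common analysis of such problems under regularization. Their main theorem compares the population and empirical excess risks of all predictors simultaneously, and therefore applies to the output of any optimizer. Its remainder decays like $1/n$ times a power of $\log(nc)$. When $c=1$, no logarithm is needed (Sridharan, Shalev-Shwartz and Srebro 2008). This leaves open how much vector-valued outputs really cost.

We show that they cost exactly one factor of $\log c$. Our contributions are the following.

1. Under the assumptions of Wu et al., we prove a uniform excess risk bound with remainder of order $(\log c+\log(1/\delta))/n$.
2. When strong convexity holds in a Euclidean norm, we reduce the factor $\log^2(nc)$ in their Rademacher complexity bound to $\sqrt{\log c}$. This case includes every example in their paper.
3. We prove matching lower bounds using a standard multi-label loss. We also show that the second result fails without convexity of the loss.

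## 2 Related Work

**Vector-valued learning.** Contraction in the Euclidean norm of the outputs costs a factor $\sqrt c$ under a Frobenius constraint (Maurer 2016). For losses that are Lipschitz only in that norm, uniform convergence can be slow or fail (Magen and Shamir 2023; Schliserman and Koren 2024). Lipschitz continuity in the maximum norm was exploited through covering numbers by Lei et al. (2019), Foster and Rakhlin (2019), and Reeve and Kabán (2020). Lei et al. obtain the factor $\log^{3/2}(nc)$, and Wu et al. (2021) build on their argument.

For the $k$-means loss, Appert and Catoni (2021) obtained the rate $\log(n/k)\sqrt{k\log(k)/n}$. Cohen-Addad, Lattanzi and Schwiegelshohn (2025) removed the factor $\log(n/k)$; see arXiv:2612.45100 for later progress. These results concern one loss with separately constrained components, where a polynomial dependency on $k$ is unavoidable.

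**Stability.** For the exact minimizer of a strongly convex Lipschitz objective in a Hilbert space, stability gives bounds that do not involve $c$. Klochkov and Zhivotovskiy (2021) proved the rate $\log n\log(1/\delta)/n$, and Nguyen-Cung and Nguyen (2026) removed the $\log n$. We claim no improvement for that single predictor. For an arbitrary predictor with optimization error $\Delta$, those bounds have an extra term of order $\sqrt\Delta$, whereas ours has $2\Delta$.

**Techniques.** Our proofs draw on several known ideas.

- Chaining with information in place of covering numbers appears in Asadi, Abbe and Verdú (2018) and Liu (2025).
- Austin (2018) and Eldan (2020) decompose a measure into well-behaved pieces at a small cost in entropy. Lemma A.2 is a variant of this idea.
- The gain from uniform convexity in chaining goes back to Talagrand's ellipsoid theorem (Talagrand 2014), which Lee (2023) applied to sums of maxima. Theorem 1(a) is in this spirit.
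- Carmon, Livni and Yehudayoff (2024) exploit the nonnegativity of a convex loss minus its tangent.
- We use the offset symmetrization of Liang, Rakhlin and Sridharan (2015) and the peeling argument of Sridharan et al. (2008).

The main new ingredient is Lemma A.4. It allows one union bound over the outputs to serve all scales of the chaining.

## 3 Problem Formulation and Results

### 3.1 Problem formulation

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample with $z_i=(x_i,y_i)$, and let $\phi$ be a feature map into a Hilbert space $\mathcal H_K$. Each $w=(w_1,\dots,w_c)\in\mathcal H_K^c$ defines the predictor $h^w(x)=(\langle w_j,\phi(x)\rangle)_{j\in[c]}$. Given a loss $\ell(w;z)$ and a regularizer $r$ on a convex set $\mathcal W\subseteq\mathcal H_K^c$, put
$$F_S(w)=\frac1n\sum_{i=1}^n\ell(w;z_i)+r(w),\qquad F(w)=\mathbb E_z\,\ell(w;z)+r(w).$$
We assume that $F$ is finite, that it has a minimizer $w^*$ in $\mathcal W$, and that the suprema below are measurable. The population and empirical excess risks are
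$$\mathcal E(w)=F(w)-F(w^*),\qquad \mathcal E_S(w)=F_S(w)-F_S(w^*).$$

**Assumption 1.** For all $w,w'\in\mathcal H_K^c$ and $z=(x,y)$,
$$|\ell(w;z)-\ell(w';z)|\le L\|h^w(x)-h^{w'}(x)\|_\infty .$$

**Assumption 2.** The loss is convex in $w$, and $r$ is $\sigma$-strongly convex with respect to a norm $\|\cdot\|$. That is, for $p\in[0,1]$,
$$r(pw+(1-p)w')\le p\,r(w)+(1-p)\,r(w')-\tfrac\sigma2\,p(1-p)\|w-w'\|^2 .$$

Let $B$ be the least constant such that $\|h^w(x)\|_\infty\le B\|w\|$ for all $w$ and $x$. This is the constant $\widetilde B$ of Wu et al. We call $\|\cdot\|$ *Euclidean* if it comes from an inner product. The symbols $C,C_1,\dots$ denote universal constants, and $a\lesssim b$ means $a\le Cb$.

### 3.2 Main Results

The Rademacher complexity of a class $\mathcal F$ is $\mathfrak R_S(\mathcal F)=\mathbb E_\epsilon\sup_{f\in\mathcal F}\frac1n\sum_i\epsilon_if(z_i)$, where $\epsilon$ is uniform on $\{\pm1\}^n$.

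**Theorem 1 (Rademacher complexity bound).** *Let Assumption 1 hold. Let $\tau:\mathcal W\to[0,\infty)$ be $\sigma$-strongly convex with respect to $\|\cdot\|$, and let $\mathcal F_\Lambda=\{z\mapsto\ell(w;z):\tau(w)\le\Lambda\}$. For every sample $S$:*

*(a) We have*
$$\mathfrak R_S(\mathcal F_\Lambda)\lesssim LB\sqrt{\frac{\Lambda\log(2c)\log(2n)}{n\sigma}}.$$

*(b) If the loss is convex and the norm is Euclidean, then*
$$\mathfrak R_S(\mathcal F_\Lambda)\lesssim LB\sqrt{\frac{\Lambda\log(2c)}{n\sigma}}.$$

The choice $\tau=\mathcal E$ gives the class in Theorem 1 of Wu et al. Our next result improves their main theorem.

**Theorem 2 (Regularized risk bound).** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and put $\gamma=L^2B^2/(n\sigma)$.*

*(a) Let $\eta\in(0,1/2]$. Set $\theta=1$ if the norm is Euclidean, and $\theta=\log(2\min\{n,1/\eta\})$ otherwise. With probability at least $1-\delta$, every $w\in\mathcal W$ satisfies*
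$$(1-\eta)\,\mathcal E(w)\le\mathcal E_S(w)+\frac{C\gamma}{\eta}\Big(\theta\log(2c)+\log\frac1\delta\Big).\tag{1}$$
*In particular, for any norm, with probability at least $1-\delta$ every $w\in\mathcal W$ satisfies*
$$F(w)-F(w^*)\le2\big(F_S(w)-F_S(w^*)\big)+\frac{CL^2B^2\log(2c/\delta)}{n\sigma}.\tag{2}$$

*(b) Set $\bar\theta=1$ if the norm is Euclidean, and $\bar\theta=\log(2n)$ otherwise. Define*
$$\nu(w)=\bar\theta\log(2c)+\log(1/\delta)+\log\log\big(3+\mathcal E(w)/\gamma\big).$$
*With probability at least $1-\delta$, every $w\in\mathcal W$ satisfies*
$$\mathcal E(w)\le\mathcal E_S(w)+C\sqrt{\gamma\,\nu(w)\,\mathcal E(w)}+C\gamma\,\nu(w).$$

**Remark 1.** Part (b) has the form of the uniform inequality in Theorem 2 of Wu et al. Their condition $\|w\|\ge\|w\|_{2,\infty}$ is not needed here.

**Remark 2 (SGD).** Since $\mathcal E_S(w)\le F_S(w)-\inf F_S$, inequality (2) converts any optimization guarantee into a risk bound. For example, take the Frobenius regularizer and treat $L$ and $B$ as constants. In the proof of their Theorem 3, Wu et al. show that $T$ steps of SGD reach optimization error $O(\log T\log(1/\delta)/(T\sigma))$ with probability $1-\delta$. With probability $1-2\delta$, the last iterate therefore satisfies
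$$\mathcal E(w_T)=O\Big(\frac{\log T\,\log(1/\delta)}{T\sigma}+\frac{\log(2c/\delta)}{n\sigma}\Big).$$

**Theorem 3 (Lower bounds).** *Let $r(w)=\tau(w)=\frac\sigma2\|w\|_{2,2}^2$, where $\|\cdot\|_{2,2}$ is the Frobenius norm.*

*(a) Let $2\le c\le2^n$ and consider the subset hinge loss $\ell(w;z)=\max_j(1-y^{(j)}h^w_j(x))_+$, with $y\in\{\pm1\}^c$. There is a distribution with $L=B=1$ such that, for each $\eta\in(0,1/2]$, with probability at least $1/3$,*
$$\sup_w\big[(1-\eta)\mathcal E(w)-\mathcal E_S(w)\big]\gtrsim\frac{\log c}{\eta n\sigma}.$$
*Moreover, $\mathbb E\,\mathfrak R_S(\mathcal F_\Lambda)\gtrsim\sqrt{\Lambda\log(c)/(n\sigma)}$ for each $\Lambda>0$.*

*(b) Let $\sigma=1$ and $\Lambda=1/2$. For infinitely many $n$, with $c=n$, there are a sample and a loss satisfying Assumption 1 with $L=B=1$ such that $\mathfrak R_S(\mathcal F_\Lambda)\gtrsim\log(n)/\sqrt n$.*

**Remark 3.** By part (a), Theorem 1(b) and inequality (2) are optimal in $n$, $c$ and $\sigma$. For Euclidean norms, (1) is also optimal in $\eta$. By part (b), Theorem 1(a) is attained at $c=n$, and convexity cannot be dropped from Theorem 1(b).

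**Table 1.** Logarithmic factors for losses that are Lipschitz in the maximum norm.

| Reference | Rademacher bound (times $n^{-1/2}$) | Excess risk remainder (times $n^{-1}$) |
|---|---|---|
| Lei et al. (2019) | $\log^{3/2}(nc)$ | not studied |
| Wu et al. (2021), as reported | $\log^2(nc)$ | $\log^3(nc)$ |
| This paper, any norm | $\sqrt{\log c\,\log n}$ | $\log c$ |
| This paper, Euclidean norm | $\sqrt{\log c}$ | $\log c$ |
| Lower bound | $\sqrt{\log c}$ | $\log c$ |

## 4 Applications

Suppose that $\|\phi(x)\|_2\le\kappa$. Let $r=\frac\sigma2\|\cdot\|^2$, where the norm is the block norm $\|\cdot\|_{2,p}$ or the Schatten norm $\|\cdot\|_{S_p}$ with $p\in(1,2]$. Then $r$ is $\sigma(p-1)$-strongly convex in that norm (Kakade, Shalev-Shwartz and Tewari 2012). Both norms dominate the Frobenius norm, so $r$ is also $\sigma(p-1)$-strongly convex in the Frobenius norm. The Euclidean cases of Theorems 1 and 2 thus apply with $B\le\kappa$. With probability at least $1-\delta$, for all $w$,
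$$(1-\eta)\,\mathcal E(w)\le\mathcal E_S(w)+\frac{CL^2\kappa^2\log(2c/\delta)}{\eta\,(p-1)\,n\sigma}.\tag{3}$$

### 4.1 Multi-class classification

**Example 1.** The multi-class hinge loss, the multinomial logistic loss and the top-$k$ hinge loss are convex and satisfy Assumption 1 with $L=2$ (Lei et al. 2019). Hence (3) holds for each of them. Over the ball $\|w\|_{2,2}\le\rho$, their Rademacher complexities are $O(\kappa\rho\sqrt{\log(2c)/n})$.

### 4.2 Multi-label classification

**Example 2.** The subset loss and the ranking loss built from a convex $1$-Lipschitz function satisfy Assumption 1 with $L\le2$ (Wu et al. 2021, Proposition 4). Hence (3) holds for both. For the subset hinge loss with $p=2$, Theorem 3(a) shows that it is sharp in $n$, $c$, $\sigma$ and $\eta$.

## 5 Conclusion

For uniform fast rates under strongly convex regularization, passing from one output to $c$ outputs costs a factor of order $\log c$. One question remains open. For non-Euclidean norms and convex losses, we do not know whether the factor $\sqrt{\log n}$ in Theorem 1(a) is necessary, or whether $\theta$ in (1) must grow as $\eta\to0$.

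## A Proofs

### A.1 Proof of Theorem 1

We work in a normalized setting. Let $W=W(\epsilon)$ be a function of $\epsilon\in\{\pm1\}^n$ with values in a finite-dimensional normed space $X$. Let $\tau\ge0$ be $1$-strongly convex on the convex hull of these values, with $\tau(W)\le1$. Let $f_1,\dots,f_n:X\to\mathbb R$ satisfy
$$|f_i(v)-f_i(v')|\le\max_{j\in[c]}|\langle a_{ij},v-v'\rangle|,\qquad\|a_{ij}\|_*\le1.\tag{A.1}$$
Write $\lambda=\log(2c)$ and $R=\mathbb E\sum_i\epsilon_if_i(W)$.

**Proposition A.1.**

*(i) We have $R\lesssim\sqrt{n\lambda\log(2n)}$.*

*(ii) If the $f_i$ are convex and $G=\sum_i[\mathbb Ef_i(W)-f_i(\mathbb EW)]$, then $R\lesssim\sqrt{n\lambda\log(2+G/\sqrt{n\lambda})}$.*

*(iii) If the $f_i$ are convex and $X$ is Euclidean, then $R\lesssim\sqrt{n\lambda}$.*

We use three elementary facts.

- Strong convexity at the midpoint shows that any two values of $W$ are at distance at most $\sqrt8$.
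- If $f_i$ is convex, each subgradient $g$ satisfies $\langle g,v\rangle\le\max_j|\langle a_{ij},v\rangle|$ for all $v$. By separation, $g\in\operatorname{conv}\{\pm a_{ij}:j\in[c]\}$.
- Call a real variable $U$ *$s$-subgaussian* if $\mathbb E\exp(U^2/(4s^2))\le8$. Then $\mathbb EU^2\le9s^2$ and $(\mathbb EU^4)^{1/2}\le15s^2$.

By the first fact, $\langle a,W-\mathbb EW\rangle$ is $\|a\|_*$-subgaussian, since $e^2\le8$. Below, $H(\mathcal P)$ is the Shannon entropy of a partition $\mathcal P$.

**Lemma A.2.** *Let $W$ be a random vector on a finite probability space. Let $\Psi$ be $1$-strongly convex on the convex hull of its values, with respect to a norm $|\cdot|$. There is a partition $\mathcal P$ such that $m=\mathbb E[W\mid\mathcal P]$ satisfies*
$$H(\mathcal P)\le\mathbb E\Psi(m)-\Psi(\mathbb EW)$$
*and, conditionally on each cell, $\langle a,W-m\rangle$ is $|a|_*$-subgaussian for every $a\neq0$.*

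*Proof.* Choose $\mathcal P$ to maximize $\mathbb E\Psi(m)-H(\mathcal P)$ over the finitely many partitions. Comparison with the trivial partition gives the entropy bound.

Fix a cell, a functional $a$ with $|a|_*=1$, and $x\ge0$. Let $p$ be the conditional probability of the event $\langle a,W-m\rangle>x$. We have $p<1$ because this variable is centered, and we may assume $p>0$. Split the cell into the event and its complement, with conditional means $m'$ and $m''$. Since $m'-m=(1-p)(m'-m'')$, the conditional mean of $\Psi$ increases by at least
$$\tfrac12p(1-p)|m'-m''|^2\ge\tfrac12p\,|m'-m|^2\ge\tfrac12px^2 .$$
The conditional entropy increases by the binary entropy of $p$, which is at most $p\log(e/p)$. Maximality of $\mathcal P$ forces $p\le e^{1-x^2/2}$. Applying this to $a$ and $-a$ and integrating gives
$$\mathbb E\big[e^{\langle a,W-m\rangle^2/4}\mid\mathcal P\big]\le1+e\int_0^\infty xe^{-x^2/4}\,dx=1+2e\le8.\qquad\square$$

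Now let $\mathcal P_0,\dots,\mathcal P_J$ be successively finer partitions of $\{\pm1\}^n$, with $\mathcal P_0$ trivial. Write $\mathbb E_l$ for conditional expectation given $\mathcal P_l$, and set
$$m_l=\mathbb E_lW,\qquad H_l=H(\mathcal P_l),\qquad\mathrm{cost}=\sum_{l=1}^J2^{-l}(H_l-H_{l-1}).$$

**Lemma A.3.** *For arbitrary functions $f_i$, let $v_l=\sum_i\mathbb E\big(f_i(W)-\mathbb E_lf_i(W)\big)^2$. If $2^J\ge n$, then*
$$R\le\big(1+\sqrt{8\,\mathrm{cost}}\big)\Big(\sum_{l=0}^J2^lv_l\Big)^{1/2}.$$

*Proof.* For a cell $P$ and $u=\mathbb E[\epsilon\mid P]$, Jensen's inequality gives
$$\Pr(P)\,e^{\|u\|_2^2}\le\mathbb Ee^{\langle u,\epsilon\rangle}\le e^{\|u\|_2^2/2}.$$
Taking logarithms and averaging over the cells yields $\mathbb E\|\mathbb E_l\epsilon\|_2^2\le2H_l$. With $\xi=(f_i(W))_{i\le n}$,
$$R=\sum_{l=1}^J\mathbb E\langle\mathbb E_l\epsilon,\mathbb E_l\xi-\mathbb E_{l-1}\xi\rangle+\mathbb E\langle\epsilon,\xi-\mathbb E_J\xi\rangle\le\sum_{l=1}^J\sqrt{2H_lv_{l-1}}+\sqrt{nv_J}.$$
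Since $\sum_l2^{-l}H_l\le2\,\mathrm{cost}$, the Cauchy–Schwarz inequality finishes the proof. $\square$

*Proof of Proposition A.1(i).* Let $J=\lceil\log_2n\rceil$. Obtain $\mathcal P_l$ by applying Lemma A.2 in each cell of $\mathcal P_{l-1}$, with $\Psi=2^l\tau$ and the norm $2^{l/2}\|\cdot\|$. Then
$$\mathrm{cost}\le\sum_{l=1}^J\mathbb E[\tau(m_l)-\tau(m_{l-1})]\le1.$$
For $l\ge0$, the variable $U=\max_j2^l\langle a_{ij},W-m_l\rangle^2$ satisfies $\mathbb Ee^{U/4}\le8c$, so $\mathbb EU^2\lesssim\lambda^2$. By (A.1),
$$\|f_i(W)-\mathbb E_lf_i(W)\|_{L^4}\le2\|f_i(W)-f_i(m_l)\|_{L^4}\lesssim\sqrt{\lambda2^{-l}}.\tag{A.2}$$
Thus $2^lv_l\lesssim n\lambda$ for each $l$, and Lemma A.3 gives (i). $\square$

*Proof of Proposition A.1(ii).* Choose $g_i\in\partial f_i(m_0)$ and set
$$d_i(v)=f_i(v)-f_i(m_0)-\langle g_i,v-m_0\rangle\ge0 .$$

For the linear part, let $W_i=\mathbb E[W\mid\epsilon_1,\dots,\epsilon_i]$. Strong convexity gives $\mathbb E\|W_i-W_{i-1}\|^2\le2\,\mathbb E[\tau(W_i)-\tau(W_{i-1})]$, and these bounds sum to at most $2$. Hence
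$$\mathbb E\sum_i\epsilon_i\langle g_i,W\rangle=\sum_i\mathbb E\,\epsilon_i\langle g_i,W_i-W_{i-1}\rangle\le\sqrt{2n}.$$

For the $d_i$, use the partitions from part (i), and put $\Delta_{il}=d_i(W)-\mathbb E_ld_i(W)$. The functions $d_i/2$ satisfy (A.1), so (A.2) gives $\sum_i\mathbb E\Delta_{il}^4\lesssim n\lambda^24^{-l}$. Nonnegativity gives $\sum_i\mathbb E|\Delta_{il}|\le2G$. By Hölder's inequality,
$$v_l=\sum_i\mathbb E\Delta_{il}^2\lesssim G^{2/3}(n\lambda^24^{-l})^{1/3}.$$
The bound $2^lv_l\lesssim n\lambda$ also holds. With $u=G/\sqrt{n\lambda}$, we obtain
$$\sum_{l=0}^J2^lv_l\lesssim n\lambda\sum_{l=0}^J\min\big\{1,(u^22^{l-J})^{1/3}\big\}\lesssim n\lambda\log(2+u).$$
Lemma A.3 gives (ii). $\square$

For part (iii), we refine more strongly in the directions in which $m_l$ has already moved. As a result, any fixed direction contributes only a bounded amount over all scales.

**Lemma A.4.** *Let $X$ be Euclidean. There are partitions with $2^J\ge n$ and $\mathrm{cost}\lesssim1$ that have the following property. Let $\Sigma_l=\mathbb E_l(W-m_l)(W-m_l)^\top$, and define the random quadratic form*
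$$q(a)=\sum_{l=0}^J2^l\Big(\langle a,W-m_l\rangle^2+\langle a,\Sigma_la\rangle\Big).$$
*Then $\mathbb E\exp(q(a)/C)\le C$ for every fixed $a$ with $\|a\|\le1$.*

*Proof.* We write $\preceq$ for the positive semidefinite order.

**Step 1: construction.** Set $V_{-1}=V_0=\Gamma_0=0$ and, for $l\ge0$,
$$Q_l=2^l(I+2^lV_{l-1}).$$
For $l\ge1$, obtain $\mathcal P_l$ by applying Lemma A.2 in each cell of $\mathcal P_{l-1}$, with $\Psi(v)=\frac12\langle v,Q_lv\rangle$ and the norm $\langle v,Q_lv\rangle^{1/2}$. Then define
$$D_l=m_l-m_{l-1},\qquad\Gamma_l=\mathbb E_{l-1}D_lD_l^\top,\qquad V_l=V_{l-1}+\Gamma_l,$$
and put $A_l=2^lV_l$ and $Z_l=2^{l/2}D_l$. The matrices $Q_l$, $\Gamma_l$, $V_l$ and $A_l$ are constant on the cells of $\mathcal P_{l-1}$.

For every $l\ge0$, the variable $\langle a,W-m_l\rangle$ is $\langle a,Q_l^{-1}a\rangle^{1/2}$-subgaussian given $\mathcal P_l$. By Jensen's inequality, so is $\langle a,D_{l+1}\rangle$. In particular $m_l\to W$. Since the partitions eventually stabilize, we can fix $J$ with $m_J=W$ and $2^J\ge n$.

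The second moment bound gives $\Gamma_l\preceq9Q_{l-1}^{-1}\preceq18\cdot2^{-l}I$. Therefore
$$I+A_l=I+2^l(V_{l-2}+\Gamma_{l-1}+\Gamma_l)\preceq55I+2^lV_{l-2}\preceq110\cdot2^{-l}Q_{l-1}.$$
Consequently, for all $b$ and all $\|a\|\le1$,
$$\mathbb E_{l-1}Z_lZ_l^\top\preceq A_l,\qquad\big(\mathbb E_{l-1}\langle b,Z_l\rangle^4\big)^{1/2}\lesssim\langle b,(I+A_l)^{-1}b\rangle,\qquad\mathbb E_{l-1}e^{\langle a,Z_l\rangle^2/8}\le8.\tag{A.3}$$

**Step 2: a telescoping bound.** Let
$$\omega(s)=\frac1{1+\sqrt s}-\frac1{1+\sqrt{2s}}.$$
We have $A_{l+1}\succeq2A_l$. The matrix square root preserves the semidefinite order and inversion reverses it, so
$$\omega(A_l)\preceq(I+A_l^{1/2})^{-1}-(I+A_{l+1}^{1/2})^{-1}.$$
Thus, at every point of the probability space,
$$\sum_{l\ge1}\omega(A_l)\preceq I.\tag{A.4}$$

We claim that every random variable $M\ge0$ with $\mathbb E_{l-1}M^4\le8$ satisfies
$$N:=\mathbb E_{l-1}\big[M\,Z_lZ_l^\top\big]\preceq C\,\omega(A_l).\tag{A.5}$$
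Indeed, Hölder's inequality and (A.3) give, for all vectors $b$ and $u$,
$$\langle b,Nu\rangle\le\big(\mathbb E_{l-1}\langle b,Z_l\rangle^2\big)^{1/2}\big(\mathbb E_{l-1}M^4\big)^{1/4}\big(\mathbb E_{l-1}\langle u,Z_l\rangle^4\big)^{1/4}\lesssim\langle b,A_lb\rangle^{1/2}\|u\|.$$
Hence $N^2\preceq CA_l$, and taking square roots gives $N\preceq CA_l^{1/2}$. Cauchy–Schwarz and the middle bound of (A.3) also give $N\preceq C(I+A_l)^{-1}$.

Split $b=b'+b''$ along the eigenspaces of $A_l$ with eigenvalues at most $1$ and greater than $1$, respectively. Then
$$\langle b,Nb\rangle\le2\langle b',Nb'\rangle+2\langle b'',Nb''\rangle\lesssim\langle b',A_l^{1/2}b'\rangle+\langle b'',(I+A_l)^{-1}b''\rangle.$$
Since $\omega(s)\gtrsim\sqrt s$ for $s\le1$ and $\omega(s)\gtrsim1/(1+s)$ for $s>1$, this proves (A.5).

Taking $M=1$ and using (A.4) gives the pointwise bound
$$\sum_{l\ge1}2^l\Gamma_l\preceq C_1I.\tag{A.6}$$

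**Step 3: the cost.** Lemma A.2 gives $H_l-H_{l-1}\le\frac12\mathbb E\operatorname{tr}(Q_l\Gamma_l)$. Using $V_{l-1}\preceq V_J$ and (A.6),
$$\mathrm{cost}\le\frac12\,\mathbb E\sum_{l=1}^J\Big(\operatorname{tr}\Gamma_l+\operatorname{tr}(V_{l-1}\,2^l\Gamma_l)\Big)\le\frac{1+C_1}2\,\mathbb E\operatorname{tr}V_J.$$
Finally, $\mathbb E\operatorname{tr}V_J=\mathbb E\|W-m_0\|^2\le8$.

**Step 4: the first part of $q$.** Fix $\|a\|\le1$ and let $M_l=\exp(\langle a,Z_l\rangle^2/32)$. By (A.3), the bound (A.5) applies to $M_l$. Since $e^t\le1+te^t$,
$$\mathbb E_{l-1}M_l\le1+\tfrac1{32}\mathbb E_{l-1}\big[M_l\langle a,Z_l\rangle^2\big]\le\exp\big(C\langle a,\omega(A_l)a\rangle\big).$$
The products $\prod_{k\le l}M_k\exp(-C\langle a,\omega(A_k)a\rangle)$ therefore form a supermartingale. By (A.4),
$$\mathbb E\exp\Big(\frac1{32}\sum_{l=1}^J\langle a,Z_l\rangle^2\Big)\le e^C.$$
Since $m_J=W$, we have $2^{l/2}(W-m_l)=\sum_{k=l+1}^J2^{-(k-l)/2}Z_k$. Young's convolution inequality gives
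$$\sum_{l=0}^J2^l\langle a,W-m_l\rangle^2\le6\sum_{k=1}^J\langle a,Z_k\rangle^2.$$
So the first part of $q(a)$ has the required exponential moment.

**Step 5: the second part of $q$.** The variables $u_l=2^l\langle a,\Sigma_la\rangle$ are nonnegative and $\mathcal P_l$-measurable. Since $\Sigma_l=\sum_{p>l}\mathbb E_l\Gamma_p$, the bound (A.6) gives, for every $k$,
$$\mathbb E_k\sum_{l\ge k}u_l\le\mathbb E_k\sum_{p>k}2^p\langle a,\Gamma_pa\rangle\le C_1.$$
For an integer $t\ge1$, summing out the largest index repeatedly yields
$$\mathbb E\Big(\sum_lu_l\Big)^t\le t!\sum_{l_1\le\dots\le l_t}\mathbb E[u_{l_1}\cdots u_{l_t}]\le t!\,C_1^t.$$
Hence $\mathbb E\exp\big(\sum_lu_l/(2C_1)\big)\le2$. Cauchy–Schwarz combines this with Step 4. $\square$

*Proof of Proposition A.1(iii).* Use the partitions of Lemma A.4. Fix a subgradient of $f_i$ at each value of $W$, and let $g_i\in\partial f_i(W)$ be the resulting random vector. It does not depend on $l$, which is the reason convexity helps.

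Given $\mathcal P_l$, let $W'$ be a conditionally independent copy of $W$. By exchangeability and convexity,
$$\begin{aligned}\mathbb E\big(f_i(W)-\mathbb E_lf_i(W)\big)^2&=\mathbb E\big(f_i(W)-f_i(W')\big)_+^2\le\mathbb E\langle g_i,W-W'\rangle^2\\&=\mathbb E\big[\langle g_i,W-m_l\rangle^2+\langle g_i,\Sigma_lg_i\rangle\big].\end{aligned}$$
The form $q$ is convex and even, and $g_i\in\operatorname{conv}\{\pm a_{ij}\}$. Hence
$$\sum_{l=0}^J2^lv_l\le\sum_i\mathbb E\,q(g_i)\le\sum_i\mathbb E\max_jq(a_{ij})\le\sum_iC\log\sum_j\mathbb Ee^{q(a_{ij})/C}\lesssim n\lambda.$$
Lemma A.3 gives (iii). $\square$

*Proof of Theorem 1.* Let $W$ be any map from $\{\pm1\}^n$ into $\{\tau\le\Lambda\}$. Let $X$ be the span of its values, with the norm $\sqrt{\sigma/\Lambda}\,\|\cdot\|$. Then $\tau/\Lambda$ is $1$-strongly convex in this norm.

Put $\beta=LB\sqrt{\Lambda/\sigma}$. The functions $f_i=\ell(\cdot\,;z_i)/\beta$ satisfy (A.1) with $\langle a_{ij},v\rangle=Lh_j^v(x_i)/\beta$. The complexity $\mathfrak R_S(\mathcal F_\Lambda)$ is the supremum of $\beta R/n$ over all such maps $W$. Parts (i) and (iii) of Proposition A.1 give (a) and (b). $\square$

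### A.2 Proof of Theorem 2

**Step 1: an offset bound.** Let $\eta\in(0,1/4]$. For $u\ge0$ we have $\log(2+u)\le\log(2/\eta)+\eta u$ and $C\sqrt{\eta u}\le\eta u+C^2/4$. For convex $f_i$, the three parts of Proposition A.1 therefore imply
$$R\le\eta G+C\sqrt{n\theta\lambda}.\tag{A.7}$$

The function $\mathcal E$ is nonnegative and $\sigma$-strongly convex. Set
$$\mathcal W_\Lambda=\{w\in\mathcal W:\mathcal E(w)\le\Lambda\},\qquad s(w;z)=\ell(w;z)-\ell(w^*;z),$$
$$\Phi_\Lambda=\sup_{w\in\mathcal W_\Lambda}\big[(1-\eta)\mathcal E(w)-(1+\eta)\mathcal E_S(w)\big]\ge0.$$
On $\mathcal W_\Lambda$ we have $\|w-w^*\|^2\le2\Lambda/\sigma$. Hence $|s(w;z)|\le LB\sqrt{2\Lambda/\sigma}$ and $\Phi_\Lambda$ is bounded. Since $\mathcal E\ge0$, we also have $-\mathcal E_S(w)\le\Phi_\Lambda$ on $\mathcal W_\Lambda$.

Fix $S$ and a map $W(\epsilon)\in\mathcal W_\Lambda$. By convexity of $r$ and of $\mathcal W_\Lambda$,
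$$\frac1n\sum_i\big[\mathbb E_\epsilon\ell(W;z_i)-\ell(\mathbb E_\epsilon W;z_i)\big]\le\mathbb E_\epsilon\mathcal E_S(W)-\mathcal E_S(\mathbb E_\epsilon W)\le\mathbb E_\epsilon\mathcal E_S(W)+\Phi_\Lambda .$$
Rescale (A.7) as in the proof of Theorem 1, with $\tau=\mathcal E$, and take the supremum over maps $W$. This gives
$$\mathbb E_\epsilon\sup_{w\in\mathcal W_\Lambda}\Big[\frac1n\sum_i\epsilon_is(w;z_i)-\eta\,\mathcal E_S(w)\Big]\le\eta\,\Phi_\Lambda+C\sqrt{\Lambda\gamma\theta\lambda}.\tag{A.8}$$

**Step 2: symmetrization.** Let $S'$ be an independent copy of $S$. Then
$$(1-\eta)\mathcal E_{S'}(w)-(1+\eta)\mathcal E_S(w)=\frac1n\sum_i\big(s(w;z_i')-s(w;z_i)\big)-\eta\big(\mathcal E_S(w)+\mathcal E_{S'}(w)\big).$$
The last term is unchanged when $z_i$ and $z_i'$ are exchanged. Apply Jensen's inequality, exchange the pairs according to random signs, and split the supremum into two. By (A.8),
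$$\mathbb E\Phi_\Lambda\le2\eta\,\mathbb E\Phi_\Lambda+2C\sqrt{\Lambda\gamma\theta\lambda}.$$
Since $\eta\le1/4$, it follows that $\mathbb E\Phi_\Lambda\lesssim\sqrt{\Lambda\gamma\theta\lambda}$.

Replacing one example changes $\Phi_\Lambda$ by at most $3LB\sqrt{2\Lambda/\sigma}/n$. By McDiarmid's inequality, with probability at least $1-\delta'$,
$$\Phi_\Lambda\lesssim\sqrt{\Lambda\gamma\big(\theta\lambda+\log(1/\delta')\big)}.\tag{A.9}$$

**Step 3: peeling.** Let $\zeta=\gamma(\theta\lambda+\log(1/\delta))$. For $k\ge0$, apply (A.9) with $\Lambda_k=2^k\Lambda_0$ and $\delta'=2^{-k-1}\delta$. With probability at least $1-\delta$, for all $k$,
$$\Phi_{\Lambda_k}\le C_2\sqrt{(k+1)\Lambda_k\zeta}.$$
Choose $\Lambda_0=4C_2^2\zeta/\eta^2$. As $k+1\le2^k$, the right side is at most $\eta\Lambda_k/2$.

Given $w$, take the least $k$ with $\mathcal E(w)\le\Lambda_k$. Then $\Lambda_k\le\Lambda_0+2\mathcal E(w)$, so
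$$(1+\eta)\big(\mathcal E(w)-\mathcal E_S(w)\big)\le2\eta\,\mathcal E(w)+\Phi_{\Lambda_k}\le3\eta\,\mathcal E(w)+2C_2^2\zeta/\eta .$$
The right side is nonnegative, so it also bounds $\mathcal E(w)-\mathcal E_S(w)$. Replacing $\eta$ by $\eta/3$ changes $\theta$ by at most a constant factor and proves (1). The choice $\eta=1/2$ gives (2).

**Step 4: part (b).** Apply (1) for all $k\ge1$, with $\eta=2^{-k}$ and failure probability $\delta/(2k^2)$. Note that $\theta\le\bar\theta$. Given $w$, write $\nu=\nu(w)$ and take the least $k\ge1$ with $4^k\gamma\nu\ge\mathcal E(w)$. Since $\nu\ge(\log2)^2$, we have $k\lesssim\log(3+\mathcal E(w)/\gamma)$, and so $\log(2k^2)\lesssim\nu$. Therefore
$$\mathcal E(w)-\mathcal E_S(w)\le2^{-k}\mathcal E(w)+C2^k\gamma\nu\lesssim\sqrt{\gamma\nu\,\mathcal E(w)}+\gamma\nu.\qquad\square$$

### A.3 Proof of Theorem 3

**Part (a).** We repeat the unobserved-coordinate construction of Shalev-Shwartz et al. (2009) on many orthogonal inputs. Let $k=\lfloor\log_2c\rfloor$ and $d=\lceil8n/k\rceil\le9n/k$. Let $\phi(x)=x$ be uniform on the basis vectors $e_1,\dots,e_d$ of $\mathbb R^d$, and let $y$ be uniform on $\{\pm1\}^c$ and independent of $x$. Then $L=B=1$. Since $\ell(w;z)\ge1-y^{(1)}h_1^w(x)$, we have $F(w)\ge1=F(0)$, so $w^*=0$.

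Call $b\in[d]$ *good* if some label $j_b$ has $y_i^{(j_b)}=1$ for every $i$ with $x_i=e_b$. By Markov's inequality, $e_b$ occurs more than $k$ times with probability at most $1/8$. If it occurs at most $k$ times, then $b$ fails to be good with probability at most $(1-2^{-k})^c\le1/e$. So the number $d'$ of good indices satisfies $\mathbb Ed'\ge d/2$. Markov's inequality applied to $d-d'$ gives $\Pr(d'\ge d/4)\ge1/3$.

Let $w\in\mathbb R^{d\times c}$ have entry $t>0$ at $(b,j_b)$ for each good $b$, and zeros elsewhere. Since $c\ge2$, every training loss equals $1$. At a good input, the loss on a fresh label vector is $1$ or $1+t$ with equal probability. Thus
$$\mathcal E_S(w)=\frac{\sigma d't^2}2,\qquad\mathcal E(w)=\frac{d't}{2d}+\frac{\sigma d't^2}2.$$
Take $t=1/(4\eta\sigma d)$. On the event $d'\ge d/4$,
$$(1-\eta)\mathcal E(w)-\mathcal E_S(w)\ge d'\Big(\frac t{4d}-\frac{\eta\sigma t^2}2\Big)=\frac{d'}{32\eta\sigma d^2}\ge\frac k{1152\,\eta n\sigma}.$$

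For the second claim, take $t=\sqrt{2\Lambda/(\sigma d)}$. Then $\tau(w)\le\Lambda$, and $F(w)-F_S(w)=d't/(2d)$ has mean at least $t/4$. Symmetrization gives
$$\mathbb E\,\mathfrak R_S(\mathcal F_\Lambda)\ge t/8\gtrsim\sqrt{\Lambda k/(n\sigma)}.$$

**Part (b).** Let $J$ be a power of two and $n=c=16^J$. Use a single input with $\phi(x)=1\in\mathbb R$, so that $h^w(x)=w\in\mathbb R^c$. Give the $n$ examples distinct labels. We may then choose $\ell(\cdot\,;z_i)=\psi_i$ to be any functions that are $1$-Lipschitz in $\|\cdot\|_\infty$.

For each level $k\in[J]$, reserve $4^k$ disjoint blocks of coordinates, each indexed by $\{\pm1\}^J$. This uses at most $c$ coordinates in total. Put $\alpha_k=2^{-k}J^{-1/2}$.

Let $s=(s_1,\dots,s_J)$ with $s_k\in\{\pm1\}^{J4^k}$. Cut $s_k$ into $4^k$ words of length $J$, one for each block of level $k$. Let $w(s)$ equal $\alpha_k$ at the coordinate named by each such word, and zero elsewhere. Then $\|w(s)\|_2=1$.

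Choose maps $b_k:[n]\to[J4^k]$ whose fibers have equal size, and define
$$\psi_i(w(s))=\frac14\sum_{k=1}^J\alpha_k\,s_k(b_k(i)).$$
If $s$ and $s'$ first differ at level $k$, then
$$|\psi_i(w(s))-\psi_i(w(s'))|\le\frac12\sum_{l\ge k}\alpha_l\le\alpha_k=\|w(s)-w(s')\|_\infty .$$
By McShane's extension theorem, $\psi_i$ extends to a $1$-Lipschitz function on $(\mathbb R^c,\|\cdot\|_\infty)$.

Given $\epsilon$, let $s_k(b)$ be the sign of $\sum_{i:b_k(i)=b}\epsilon_i$. Khintchine's inequality $\mathbb E|\epsilon_1+\dots+\epsilon_m|\ge\sqrt{m/2}$ gives
$$n\,\mathfrak R_S(\mathcal F_{1/2})\ge\frac14\sum_{k=1}^J\alpha_k\,J4^k\sqrt{\frac n{2J4^k}}=\frac J4\sqrt{\frac n2}.$$
Since $J=\frac14\log_2n$, the claim follows. $\square$
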